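\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[all]{xy}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\real}{\mathbf{real}}
\newcommand{\List}{\mathbf{list}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\roll}{\mathbf{roll}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\case}[2]{\mathbf{case}\ #1\ \mathbf{of}\ #2}
\newcommand{\fold}[4]{\mathbf{fold}\,(#1).\,#2\ \mathbf{over}\ #3\ \mathbf{from}\ #4}

\title[Correctness of higher-order AD from two homomorphisms]
{Correctness of Higher-Order Automatic Differentiation from Two Homomorphisms}
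\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the correctness theorem of Huot, Staton and V\'ak\'ar
for Taylor-mode automatic differentiation (AD). The theorem concerns a total
higher-order language with smooth primitives, variants and lists. It says that
if the derivatives supplied for the primitives are correct, then AD computes
the action on jets of every program between first-order types. We run the
program with smooth functions $\RR^k\to\RR$ in place of real numbers.
Evaluating these functions at a point is one homomorphism, and taking their
derivatives at the origin is another. Programs between first-order types
commute with homomorphisms, and these two instances give the theorem. The
commutation is a classical parametricity property, which we prove in full by
an argument that mentions neither curves nor derivatives. We need no gluing,
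no normalization and no smooth structure on function spaces.
\end{abstract}

\maketitle

\section{Introduction}

Forward-mode automatic differentiation (AD) changes the numbers that a program
computes with. Each real becomes a tuple holding a value and some derivatives,
each primitive operation is replaced by a version that acts on such tuples,
and the rest of the code is kept. For an arithmetic expression, the chain rule
explains why the result is right. For a program that builds functions, stores
them in lists and folds over them, more has to be said.

Huot, Staton and V\'ak\'ar~\cite{HSV22} settled the matter for derivatives of
any order $R$ in any number $k$ of directions. Their language is total, has
smooth primitives with correctly supplied derivatives, and includes function
types, variants and lists. They show that whenever the input and output types
of a program $t$ are first-order, its translation $\D t$ denotes the map that
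$t$ induces on $(k,R)$-jets. This paper gives a simpler proof of that theorem,
with the same hypotheses and conclusion.

\begin{figure}[b]
\[
\xymatrix@C+12mm{
\Gamma[\RR]\ar[d]_{\sem t}
 &\Gamma[C]\ar[l]_{\text{value at }u}\ar[r]^{\text{derivatives at }0}\ar[d]^{\sem t_C}
 &\Gamma[W]\ar[d]^{\sem{\D t}}\\
\tau[\RR]
 &\tau[C]\ar[l]^{\text{value at }u}\ar[r]_{\text{derivatives at }0}
 &\tau[W]
}
\]
\caption{Overview of the proof. A program $\Gamma\vdash t:\tau$ between
first-order types is run on reals, on smooth functions, and on tuples of
derivatives.}\label{fig:intro}
\end{figure}

\subsubsection*{From homomorphisms to automatic derivatives}
A program can handle a real only by passing it around or by giving it to a
primitive. It can therefore be run on any algebra that interprets the
primitives. Running it on $\RR$ gives its usual meaning. Running it on the
algebra $W$ of tuples of derivatives is what AD does. Between these we place a
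third algebra, $C=C^\infty(\RR^k,\RR)$, with pointwise operations. There are
homomorphisms
\[
\RR\xleftarrow{\ \ev_u\ }C\xrightarrow{\ j\ }W,
\]
where $\ev_u$ evaluates at $u$ and $j$ lists the derivatives at $0$. Programs
between first-order types commute with homomorphisms, so both squares in
Figure~\ref{fig:intro} commute. The left square says that the run on $C$
computes the composite of $\sem t$ with its input. The right square says that
$\D t$ computes the derivatives of that run. Together they are the theorem.

\subsubsection*{Related work and context}
The proof in~\cite{HSV22}, extending~\cite{HSV20}, interprets types as
diffeological spaces and uses categorical gluing to relate curves in each type
to curves of derivatives. For programs from reals to reals, those papers also
present this as an elementary logical relation. Barthe et al.~\cite{BCDG20}
use a similar relation on open terms. Lucatelli Nunes and
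V\'ak\'ar~\cite{LV22} treat first derivatives without diffeologies, and cover
partiality and recursion, again with relations between curves. The method
remains in use for languages with effects~\cite{SLV26}. These elementary
arguments are the closest to ours, and we compare them with it in
Section~\ref{sec:comparison}. A different route, taken by Brunel, Mazza and
Pagani~\cite{BMP20} for reverse mode, reduces the program to a first-order one
before differentiating.

None of our ingredients is new. The commutation with homomorphisms
(Lemma~\ref{lem:hom}) is a case of Reynolds' abstraction
theorem~\cite{Rey83}, specialized to the graph of a function in the manner of
Wadler~\cite{Wad89}. Its proof is the textbook one for Henkin
models~\cite[Chapter~8]{Mit96}. Jets as a quotient of an algebra of smooth
functions go back to Weil~\cite{Wei53}; see~\cite{KMS93}, and see
Ishii~\cite{Ish21} for the connection with AD. Elliott~\cite{Ell09} specifies
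forward AD by asking that the passage from functions to their values and
derivatives preserve the numerical operations. Van den Berg et
al.~\cite{BSMV24} derive AD algorithms for expressions from semiring
homomorphisms, and de Vilhena and Pottier~\cite{VP23} verify an AD library
whose inputs are polymorphic in the type of numbers. To our knowledge, these
ideas have not previously been assembled into a proof of the theorem
of~\cite{HSV22}.

\subsubsection*{Summary of contributions}
Under the hypotheses above, we do the following.
\begin{itemize}
\item We derive correctness at all first-order types, for all $k$ and $R$,
from two uses of one lemma that has nothing to do with differentiation
(Theorem~\ref{thm:main}).
\item We obtain the smoothness of programs between first-order types from the
same lemma. The theorem thus holds for the plain set-theoretic semantics as
well as the diffeological one.
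\item We check that the argument extends from lists to polynomial inductive
types (Section~\ref{sec:inductive}).
\end{itemize}
We use the definitions of~\cite{HSV22}, recalled below, and none of its
lemmas.

\section{Rudiments of differentiation: Taylor coefficients and jets}

\subsection{Higher derivatives and the Fa\`a di Bruno formula}
Fix $k,R\in\NN$. With the usual multi-index notation, put
\[
I=\{\alpha\in\NN^k: |\alpha|\le R\},\qquad
W=\RR^I,\qquad C=C^\infty(\RR^k,\RR),
\]
and define $j:C\to W$ by $j(f)=(\partial^\alpha f(0))_{\alpha\in I}$. This map
is surjective, since it sends the polynomial
$\sum_{\alpha\in I}w_\alpha u^\alpha/\alpha!$ to $w$.

For smooth $g:\RR^n\to\RR$, define $Tg:W^n\to W$ as follows. Given
$x=(x^1,\dots,x^n)$, write $x_0=(x^1_0,\dots,x^n_0)$. Set $Tg(x)_0=g(x_0)$ and,
for $\alpha\ne0$,
\begin{equation}\label{eq:faa}
Tg(x)_\alpha=\alpha!\sum_{\substack{\beta\in\NN^n\\1\le|\beta|\le|\alpha|}}
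\partial^\beta g(x_0)\sum_{e}\prod_{\nu,i}\frac1{e_{\nu,i}!}
\Bigl(\frac{x^i_\nu}{\nu!}\Bigr)^{e_{\nu,i}}.
\end{equation}
Here $0\ne\nu\le\alpha$ and $1\le i\le n$, and $e$ ranges over the families of
natural numbers with $\sum_\nu e_{\nu,i}=\beta_i$ for each $i$ and
$\sum_{\nu,i}e_{\nu,i}\,\nu=\alpha$. The chain rule for higher derivatives
takes the following classical form~\cite{CS96}.

\begin{lem}[Fa\`a di Bruno]\label{lem:faa}
For $f_1,\dots,f_n\in C$ we have
$j\bigl(g\circ(f_1,\dots,f_n)\bigr)=Tg(jf_1,\dots,jf_n)$.
\end{lem}
\begin{proof}
Put $x^i=jf_i$ and $\delta_i=\sum_{0\ne\nu\in I}x^i_\nu u^\nu/\nu!$. By
Taylor's theorem,
\[
g(f_1(u),\dots,f_n(u))=\sum_{|\beta|\le R}\partial^\beta g(x_0)
\prod_i\frac{\delta_i^{\beta_i}}{\beta_i!}+O(|u|^{R+1}).
\]
By the multinomial theorem, the coefficient of $u^\alpha$ in the sum is
$Tg(x)_\alpha/\alpha!$ for each $\alpha\in I$.
\end{proof}

\subsection{Jets}
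Let $X$ be a smooth manifold, whose components may have different dimensions.
Two smooth maps $\gamma,\gamma':\RR^k\to X$ have the same
\emph{$(k,R)$-jet} if $\gamma(0)=\gamma'(0)$ and
$j(f\circ\gamma)=j(f\circ\gamma')$ for every smooth $f:X\to\RR$. The
equivalence classes $[\gamma]$ form the jet bundle $\J X$. A smooth map
$F:X\to Y$ acts on jets by $\J F[\gamma]=[F\circ\gamma]$. For $k=R=1$ this is
the tangent functor.

\section{A higher-order language and its AD translation}\label{sec:language}

\subsection{Types and terms}
We take the language of~\cite{HSV22}, including its variants and lists:
\begin{align*}
\tau,\sigma::={}&\real\mid(\tau_1*\dots*\tau_n)
 \mid\{\ell_1\tau_1\mid\dots\mid\ell_n\tau_n\}\mid\List(\tau)\mid\sigma\to\tau\\
t,s,r::={}&x\mid\op(t_1,\dots,t_n)\mid\lambda x.\,t\mid t\,s
 \mid\tup{t_1,\dots,t_n}\mid\ell.t\mid[\,]\mid t::s\\
 &\mid\case{t}{\tup{x_1,\dots,x_n}\to s}
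 \mid\case{t}{\{\ell_1x_1\to s_1\mid\dots\mid\ell_nx_n\to s_n\}}\\
 &\mid\fold{x,y}{t}{s}{r}.
\end{align*}
The typing rules are the usual ones, and by a term we mean a term with a typing
derivation. A primitive $\op$ takes $n\ge0$ arguments of type $\real$ and
returns a $\real$. The fold has type $\sigma$ in context $\Gamma$ when
$\Gamma\vdash s:\List(\tau)$, $\Gamma\vdash r:\sigma$ and
$\Gamma,x:\tau,y:\sigma\vdash t:\sigma$.

Each $n$-ary primitive comes with a smooth function $\op_\RR:\RR^n\to\RR$. The
primitives include the real constants, addition and multiplication, with their
usual meanings. A type is \emph{first-order} if it does not contain $\to$, and
a context is first-order if all its types are.

\subsection{The AD macro}
For each $n$-ary $\op$ and each $\beta\in\NN^n$ with $1\le|\beta|\le R$, we
are given a term $\partial_\beta\op$ of type $\real$ in $n$ real variables. It
is meant to compute $\partial^\beta\op_\RR$.

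The macro $\D=\D_{(k,R)}$ sends $\real$ to the type $\real^I$ of tuples indexed
by $I$ in lexicographic order. On a primitive it is defined, with fresh
variables $x^i_\alpha$, by
\begin{multline*}
\D(\op(t_1,\dots,t_n))=\case{\D t_1}{\tup{x^1_\alpha}_{\alpha\in I}}\to\cdots\\
\cdots\to\case{\D t_n}{\tup{x^n_\alpha}_{\alpha\in I}}\to
\tup{D^\alpha\op}_{\alpha\in I}.
\end{multline*}
Here $D^0\op=\op(x^1_0,\dots,x^n_0)$, and for $\alpha\neq0$ the term
$D^\alpha\op$ is the right-hand side of~\eqref{eq:faa}, written with
$\partial_\beta\op$ in place of $\partial^\beta g$. The macro fixes variables
and commutes with every other type former and term former. For instance,
$\D(\sigma\to\tau)=\D\sigma\to\D\tau$ and
$\D(\lambda x.\,t)=\lambda x.\,\D t$. So $\Gamma\vdash t:\tau$ gives
$\D\Gamma\vdash\D t:\D\tau$.

\section{Semantics of differentiation: models and homomorphisms}

\subsection{Models}
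An \emph{algebra} is a set $A$ with a function $\op_A:A^n\to A$ for each
$n$-ary primitive. No equations are imposed. A \emph{homomorphism}
$h:A\to B$ is a function that satisfies
$h(\op_A(a_1,\dots,a_n))=\op_B(ha_1,\dots,ha_n)$ for every primitive. We have
three algebras in mind:
\begin{itemize}
\item $\RR$, with the operations $\op_\RR$;
\item $C$, with $\op_C(f_1,\dots,f_n)=\op_\RR\circ(f_1,\dots,f_n)$;
\item $W$, with $\op_W=T(\op_\RR)$.
\end{itemize}
For each $u\in\RR^k$, the evaluation map $\ev_u:C\to\RR$ is a homomorphism by
the definition of $\op_C$. The map $j:C\to W$ is a homomorphism by
Lemma~\ref{lem:faa}.

\begin{defi}\label{def:model}
A \emph{model} $M$ over an algebra $A$ assigns a set $\sem\tau_M$ to each type.
It assigns $A$ to $\real$, and interprets products, variants and lists by
cartesian products, disjoint unions and finite sequences. The set
$\sem{\sigma\to\tau}_M$ may be any set of functions
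$\sem\sigma_M\to\sem\tau_M$. A context denotes the product of its types. The
model also assigns a function $\sem t_M:\sem\Gamma_M\to\sem\tau_M$ to each term
$\Gamma\vdash t:\tau$, subject to the equations of Figure~\ref{fig:model}.
\end{defi}

\begin{figure}[t]
\begin{align*}
\sem x\rho&=\rho(x)\\
\sem{\op(t_1,\dots,t_n)}\rho&=\op_A(\sem{t_1}\rho,\dots,\sem{t_n}\rho)\\
(\sem{\lambda x.\,t}\rho)(a)&=\sem t(\rho,a)\\
\sem{t\,s}\rho&=(\sem t\rho)(\sem s\rho)\\
\sem{\tup{t_1,\dots,t_n}}\rho&=(\sem{t_1}\rho,\dots,\sem{t_n}\rho)\\
\sem{\ell.t}\rho&=(\ell,\sem t\rho)\\
\sem{[\,]}\rho=[\,],\qquad\sem{t::s}\rho&=\sem t\rho::\sem s\rho\\
\sem{\case{t}{\tup{x_1,\dots,x_n}\to s}}\rho&=\sem s(\rho,a_1,\dots,a_n)
 \quad\text{if }\sem t\rho=(a_1,\dots,a_n)\\
\sem{\case{t}{\{\ell_ix_i\to s_i\}_i}}\rho&=\sem{s_m}(\rho,a)
 \quad\text{if }\sem t\rho=(\ell_m,a)\\
\sem{\fold{x,y}{t}{s}{r}}\rho&=g(\sem s\rho),\quad\text{where }
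 \begin{cases}g([\,])=\sem r\rho\\ g(a::l)=\sem t(\rho,a,g(l))\end{cases}
\end{align*}
\caption{The equations of a model over $A$, with the subscript $M$ omitted.}
\label{fig:model}
\end{figure}

As usual, the equations make the meaning of a term depend only on the values
of its free variables. We use one model over each of our three algebras.

\subsubsection*{The given semantics}
Fix any model $\sem-$ over $\RR$ in which \emph{the supplied derivatives are
correct}:
\begin{equation}\label{eq:prims}
\sem{\partial_\beta\op}=\partial^\beta\op_\RR
\qquad\text{for all $\op$ and all $1\le|\beta|\le R$.}
\end{equation}
The diffeological semantics of~\cite[Sections~4.1 and~5.2]{HSV22} is such a
model once its plots are forgotten. Indeed, its function types denote sets of
smooth maps, its terms are interpreted by the equations of
Figure~\ref{fig:model}, and~\eqref{eq:prims} is the standing assumption of that
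paper. We need nothing else about it.

\subsubsection*{The semantics over smooth functions}
Interpret $\real$ by $C$ and each function type by the set of \emph{all}
functions. Then Figure~\ref{fig:model} is a recursive definition of a model
over $C$, which we write $\sem-_C$.

\subsubsection*{The semantics of translated programs}
The assignments $\tau\mapsto\sem{\D\tau}$ and $t\mapsto\sem{\D t}$ form a model
over $W$. To see this, note that $\sem{\D\real}=W$, and that the equation for
$\op$ holds by the definition of the macro and~\eqref{eq:prims}. Since $\D$
commutes with all other formers, every other requirement on $\tau$ or $t$ is
the same requirement on $\D\tau$ or $\D t$ in the given semantics.

\subsection{Programs commute with homomorphisms}
For a first-order type $\tau$, the set $\sem\tau_M$ depends only on the set
$A$, and we write it $\tau[A]$. Its elements are finite trees built from
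tuples, variant labels and lists, with an element of $A$ at each real leaf. A
function $h:A\to B$ induces $h_*:\tau[A]\to\tau[B]$ by applying $h$ at every
real leaf. We treat a first-order context as a product type.

\begin{lem}\label{lem:hom}
Let $M$ and $N$ be models over $A$ and $B$, and let $h:A\to B$ be a
homomorphism. If $\Gamma$ and $\tau$ are first-order, then every term
$\Gamma\vdash t:\tau$ satisfies
\[
h_*\circ\sem t_M=\sem t_N\circ h_*.
\]
\end{lem}
\begin{proof}
Define a relation $\sim$ between $\sem\sigma_M$ and $\sem\sigma_N$ by recursion
on the type $\sigma$. At $\real$, let $a\sim b$ mean $b=h(a)$. Two tuples,
variants or lists are related if they have the same form (the same label, or
the same length) and related components. Two functions are related if they
send related arguments to related results. At a first-order type these are the
clauses that define $h_*$, so there $a\sim b$ means $b=h_*a$.

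It is therefore enough to show, for terms with arbitrary types and contexts,
that $\rho\sim\rho'$ implies $\sem t_M\rho\sim\sem t_N\rho'$. We use induction
on $t$.
\begin{itemize}
\item \emph{Variables.} This is the hypothesis $\rho\sim\rho'$.
\item \emph{Primitives.} The arguments have values $a_i$ in $M$ and $ha_i$ in
$N$, and $h$ is a homomorphism.
\item \emph{Abstraction.} If $a\sim b$ then $(\rho,a)\sim(\rho',b)$, so the two
values of the body are related.
\item \emph{Application.} Related functions are applied to related arguments.
\item \emph{Tuples, injections, $[\,]$ and $::$.} Both sides apply the same
constructor to related values.
\item \emph{Pattern matching.} The two matched values have the same form and
related components. So both sides evaluate the same branch, in related
environments.
\item \emph{Fold.} Let $g$ and $g'$ be the functions on lists that
Figure~\ref{fig:model} defines in $M$ and $N$. The hypothesis for the initial
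value gives $g([\,])\sim g'([\,])$. The hypothesis for the body shows that
$a\sim b$ and $g(l)\sim g'(l')$ imply $g(a::l)\sim g'(b::l')$. By induction on
length, $l\sim l'$ implies $g(l)\sim g'(l')$. Apply this to the two values of
the list being folded, which are related.\qedhere
\end{itemize}
\end{proof}

\section{Correctness at all first-order types}

\subsection{The canonical isomorphisms}
To state the theorem we must identify $\sem{\D\tau}=\tau[W]$ with the jet
bundle of $\sem\tau=\tau[\RR]$, for first-order $\tau$. Erasing the contents of
the real leaves of a value gives its \emph{shape}. If $n(s)$ is the number of
real leaves of the shape $s$, then
\begin{equation}\label{eq:shapes}
\tau[A]=\coprod_s A^{n(s)},
\end{equation}
a countable disjoint union. For $A=\RR$ this describes the usual manifold
structure on $\sem\tau$. Each $c\in\tau[C]$ defines a smooth map
\[
\hat c:\RR^k\to\tau[\RR],\qquad \hat c(u)=(\ev_u)_*c.
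\]

\begin{lem}\label{lem:phi}
The rule $\phi_\tau(j_*c)=[\hat c]$, for $c\in\tau[C]$, defines a bijection
$\phi_\tau:\tau[W]\to\J(\tau[\RR])$.
\end{lem}
\begin{proof}
Every element of $\tau[W]$ has the form $j_*c$, because $j$ is surjective.
Every smooth map $\RR^k\to\tau[\RR]$ has the form $\hat c$, because $\RR^k$ is
connected and so lands in one component $\RR^{n(s)}$. Finally,
$[\hat c]=[\hat c']$ if and only if $j_*c=j_*c'$. For the forward implication,
the base points have the same shape, and we test the jets against the
coordinates of that component, extended by zero. The converse is
Lemma~\ref{lem:faa}.
\end{proof}

On each component, $\phi_\tau^{-1}$ is the standard chart of the jet bundle, so
$\phi_\tau$ is a diffeomorphism. It sends $w\in W$ to the jet of
$\sum_\alpha w_\alpha u^\alpha/\alpha!$, acts componentwise on tuples, and
commutes with the inclusions of the summands of a variant or list type. These
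are the clauses that define the canonical isomorphism
in~\cite[Section~6.3]{HSV22}, so the two maps are the same.

\subsection{Correctness of AD}
For the diffeological semantics, the following is the main theorem
of~\cite[Section~6.3]{HSV22}.

\begin{thm}\label{thm:main}
Let $k,R\in\NN$, and let $\sem-$ be a model over $\RR$ of the language of
Section~\ref{sec:language} that satisfies~\eqref{eq:prims}. Let
$\Gamma\vdash t:\tau$ be a term with $\Gamma$ and $\tau$ first-order; its
subterms may have any types. Then $\sem t$ is smooth, and the following square
commutes.
\[
\xymatrix@C+10mm{
\sem{\D\Gamma}\ar[r]^{\sem{\D t}}\ar[d]_{\phi_\Gamma}^\cong
 &\sem{\D\tau}\ar[d]^{\phi_\tau}_\cong\\
\J\sem\Gamma\ar[r]_{\J\sem t}&\J\sem\tau
}
\]
\end{thm}
\begin{proof}
Take $c\in\Gamma[C]$ and put $d=\sem t_C(c)\in\tau[C]$. Apply
Lemma~\ref{lem:hom} to each $\ev_u$, from $\sem-_C$ to $\sem-$, and then to
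$j$, from $\sem-_C$ to $\sem{\D-}$. This gives
\begin{equation}\label{eq:two}
\hat d=\sem t\circ\hat c\qquad\text{and}\qquad j_*d=\sem{\D t}(j_*c).
\end{equation}
The first equation does not involve $\D$, and holds for every $k$. Using it
with $k=n(s)$ and with $\hat c$ the inclusion of the component $\RR^{n(s)}$ of
$\sem\Gamma$ shows that $\sem t$ is smooth on every component. Returning to the
given $k$, we have
\[
\phi_\tau\bigl(\sem{\D t}(j_*c)\bigr)=\phi_\tau(j_*d)=[\hat d]
=[\sem t\circ\hat c]=\J\sem t\bigl(\phi_\Gamma(j_*c)\bigr).
\]
Every element of $\sem{\D\Gamma}$ has the form $j_*c$, so the square commutes.
\end{proof}

\begin{example}[Horner's rule]
In the context $l:\List(\real),\ x:\real$, the term
\[
t=\bigl(\fold{a,f}{(\lambda y.\,a+y*f\,y)}{l}{\lambda y.\,0}\bigr)\,x
\]
builds a polynomial function from its coefficients and applies it to $x$. Take
$k=1$ and $R=2$. Let $c$ assign to $l$ the list of constant functions
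$[1,0,2]$, and to $x$ the function $u\mapsto3+u$. Running $t$ over $C$ gives
\[
d(u)=1+2(3+u)^2=19+12u+2u^2.
\]
By~\eqref{eq:two}, the program $\D t$ sends $l=[(1,0,0),(0,0,0),(2,0,0)]$ and
$x=(3,1,0)$ to $j(d)=(19,12,4)$. The functions built by the fold are never
differentiated in this reasoning.
\end{example}

\section{Extending the language: inductive types}\label{sec:inductive}

In~\cite{HSV22}, lists stand for arbitrary polynomial inductive types. We check
that our proof has the same scope.

Let $P(X)$ be built from a variable $X$ and previously formed types by products
and variants. Add a type $\mu P$, with a constructor $\roll$ from $P(\mu P)$ to
$\mu P$ and a fold whose body is a term $\Gamma,x:P(\sigma)\vdash t:\sigma$.
The macro commutes with these new formers. We require a model to interpret
$\mu P$ by the finite trees generated by $\roll$, and the fold by the function
\[
g(\roll\,v)=\sem t\bigl(\rho,P(g)(v)\bigr),
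\]
where $P(g)$ applies $g$ to the immediate subtrees. This is the initial-algebra
semantics, both in sets and in diffeological spaces. As before, $\sem-_C$ and
$\sem{\D-}$ are models.

In Lemma~\ref{lem:hom}, define $\roll\,v\sim\roll\,v'$ inductively to mean that
$v$ and $v'$ have the same form, related parameters and related immediate
subtrees. When $\mu P$ is first-order, this is again the graph of $h_*$. The
case of $\roll$ is that of any constructor. For the fold, we show by induction
on trees that $a\sim b$ implies $g(a)\sim g'(b)$. If $\roll\,v\sim\roll\,v'$,
the claim for the subtrees gives $P(g)(v)\sim P(g')(v')$ at type $P(\sigma)$.
The hypothesis for the body then gives $g(\roll\,v)\sim g'(\roll\,v')$.

First-order values are still finite trees, so~\eqref{eq:shapes} still holds.
The proofs of Lemma~\ref{lem:phi} and Theorem~\ref{thm:main} apply unchanged.

\section{Discussion and future work}

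\subsection{Comparison with earlier proofs}\label{sec:comparison}
The proof in~\cite{HSV22} has four parts. It obtains smoothness from a model in
diffeological spaces. It characterizes $\D$ by a universal property of the
syntax. It constructs a glued category of relations between curves, with
exponentials, coproducts and list objects. It then identifies these relations
with jets at first-order types. The elementary
arguments~\cite{BCDG20,HSV22,LV22} dispense with the categorical parts. They
still carry the differentiation variable through every type, in a relation
designed for AD, and they then recover derivatives from that relation.

Our proof also contains a logical relation, but it is the ordinary one between
single values. The differentiation variable is confined to the elements of
$C$. We therefore never form a curve of functions, and never ask whether a
curve of variants or lists keeps its form while the program runs. At
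first-order types the relation is the graph of a function by construction, so
nothing has to be recovered from it. The parameters $k$ and $R$ do not occur in
the induction, and the same lemma yields both smoothness and correctness. The
only added object is the model $\sem-_C$, whose existence needs no
verification.

\subsection{Other selections of derivatives}
Formula~\eqref{eq:faa} for the index $\alpha$ mentions only indices
$\nu\le\alpha$. Hence $j$ remains a homomorphism if $I$ is replaced by any
nonempty downward-closed subset, and~\eqref{eq:two} shows that the
correspondingly restricted macro computes the retained derivatives. The choice
$\{00,01,10,11\}$ gives the restricted second-order algorithm
of~\cite[Section~3.2]{HSV22}.

\subsection{Other language features}
Like the theorem it reproves, this paper covers total programs with smooth
primitives, and assigns no canonical derivative to a program whose input or
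output contains functions. A test on the sign of a real has no interpretation
over $C$, since a smooth function can change sign. For such tests and for
general recursion, see~\cite{LV22,MP21}. It would be interesting to know
whether replacing $C$ by an algebra of germs simplifies those results in a
similar way.

\end{document}
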